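# Effective Sample Sizes Do Not Add: Sharp Limits for Thresholds under Unequal Cluster Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

A district tests whole classrooms, some small and some large, and sets a mark meant to separate the top tenth of its pupils from the rest. The fraction actually below the mark varies between samples. Noonan (2026) expresses this variation, for the pooled sample quantile, as an effective sample size. How much better can another cutoff do? We find the smallest first-order error and give one rank-based rule that attains it. With a single group size, his formula cannot be improved. With two sizes above one, the improvement can be unlimited. We construct populations in which every pooled order statistic has exactly its independent-sample distribution, yet the rule has mean squared error $o(1/n)$ at every level. Random-effects assumptions restore a limit. The effective size is then at most a weighted harmonic or arithmetic mean of the numbers of pupils and classrooms, depending on the assumption. Both bounds are sharp.

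## 1. Combining small and large groups

### 1.1 Classrooms of two sizes

Imagine a sample with many small classrooms and many large ones. Classmates resemble each other, so neither part is worth its full number of pupils. Say the small classrooms are worth 300 independent pupils and the large ones 200. What is the whole sample worth?

Weighting the two parts well gives 500. But both parts describe the same population, and they need not be noisy in the same way. One may measure some features of the score distribution accurately, and the other may measure the rest. We could then ask each part only about what it measures well.

This paper determines how much that can gain. We call the groups *clusters*. The population fraction below a fitted cutoff is its *coverage*, written $C$.

### 1.2 The result

Consider $n$ scores in $b$ independent clusters, with target coverage $p$. Let $\rho$ be the correlation between two cluster-mates' indicators of falling below the population $p$-quantile. Noonan (2026, Proposition 2) shows that the pooled quantile has first-order coverage variance $p(1-p)/n_{\rm eff}$, where

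$$n_{\rm eff}=\frac{n}{1+(\tilde m-1)\rho}$$

and $\tilde m$ is the size-biased mean cluster size. Write $n^*$ for the effective size of the best possible cutoff. We prove the following sharp limits.

| Cluster model | Largest possible $n^*$ | Result |
|---|---|---|
| One size $m$ | $n/[1+(m-1)\rho]$ | Theorem 1 |
| One random-effects law for all sizes | $[(1-\rho)/n+\rho/b]^{-1}$ | Theorem 3(a) |
| A random-effects law for each size | $(1-\rho)n+\rho b$ | Theorem 3(b) |
| Noonan's assumptions alone | $\infty$, at all levels at once | Theorem 2 |

The last row is the main result. It holds even after we fix the entire distribution of each cluster's count below every threshold.

The second row equals $n/[1+(\bar m-1)\rho]$, where $\bar m=n/b$. Noonan shows that this plain-mean formula understates the variance of the pooled quantile. Under one random-effects law, it is exactly the sharp lower bound over all cutoffs. His own zero-correlation example attains it.

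Section 2 identifies $n^*$. Section 3 gives the counterexamples, and Section 4 proves the random-effects bounds. Section 5 compares them on one design. Sections 6 and 7 discuss earlier work and what remains open.

### 1.3 Application to conformal prediction

Split conformal calibration uses the $k$th smallest score for a fixed $k$. With independent continuous scores, its coverage has law $\mathrm{Beta}(k,n+1-k)$.

Theorem 2 gives clustered populations with this exact law for every $k$ and $n$. By that measure, clustering has no effect on them. Nevertheless, choosing $k$ from the data removes all of the first-order variance. Our rule carries an asymptotic guarantee only.

## 2. The smallest coverage variance

### 2.1 Setup

Sort the clusters into $J$ classes by size. Class $s$ has $b_s$ clusters of size $m_s$ and $n_s=b_sm_s$ rows. The sizes are fixed, $n\to\infty$, and $n_s/n\to w_s>0$. The two limiting mean sizes are

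$$\bar m=\Big(\sum_s w_s/m_s\Big)^{-1},\qquad \tilde m=\sum_s w_sm_s.$$

We assume:

- **(A1)** Clusters are independent. Those in class $s$ share an exchangeable law $P_s$.
- **(A2)** All scores have one continuous marginal CDF $F$.
- **(A3)** The test score is an independent draw from $F$, so a cutoff $\hat q$ has coverage $C=F(\hat q)$.

We call $P=(P_1,\dots,P_J)$ a *population*. Noonan's unequal-size formula also assumes that all classes share an indicator correlation. We state that condition where it is used.

Fix $p\in(0,1)$, and put $q_p=F^{-1}(p)$ and $I(x)=\mathbb 1\{x\le q_p\}$. For $u\in L^2(F)$ and a cluster $(S_1,\dots,S_{m_s})$ from $P_s$, define

$$v_s(u)=\frac1{m_s}\operatorname{Var}\sum_{r=1}^{m_s}u(S_r).$$

The average of $u$ over class $s$ has variance $v_s(u)/n_s$. The function $\sqrt{v_s}$ is a seminorm, and

$$v_s(u)\le m_s\int u^2\,dF.\tag{1}$$

Also $v_s(I)=p(1-p)D_s$, where $D_s$ is Noonan's exceedance design effect for class $s$.

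A *split* of $I$ is a tuple $u=(u_1,\dots,u_J)$ in $L^2(F)$ with $\sum_su_s=I$. Averaging $u_s$ over class $s$ and adding the results estimates $F(q_p)$ without bias. Define

$$V(u)=\sum_s\frac{v_s(u_s)}{w_s},\qquad V^*(p)=\inf_{\text{splits}}V(u),\qquad n^*=\frac{np(1-p)}{V^*(p)}.$$

A *rule* is any measurable, possibly randomized, choice of cutoff. A rule could do well at one population by guessing its quantile. We exclude this by using the local risk

$$\mathcal R_n(P,\varepsilon)=\sup_Q\,n\,\mathbb E_Q(C-p)^2.$$

The supremum covers populations $Q$ with each $Q_s$ within total variation distance $\varepsilon$ of $P_s$. Coverage is computed under the marginal of $Q$.

### 2.2 Statement and proof

The *split rule* learns a good split and uses it to choose a rank.

1. Set aside $\lceil n^{3/4}\rceil$ clusters from each class as a pilot. Let $\tilde q$ be its pooled empirical $p$-quantile.
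2. Consider splits of $\mathbb 1\{x\le\tilde q\}$ with $u_s(x)=\sum_ic_{si}\mathbb 1\{x\le t_i\}$, where the $t_i$ are pilot scores and $\sum_i|c_{si}|\le\log n$. Let $\hat u$ minimize the pilot's empirical version of $V$. Break ties by the Euclidean norm of the coefficients.
3. On the remaining $n'$ rows, let $\hat p$ be the sum of the class averages of $\hat u_s$. Let $N$ count the scores at most $\tilde q$. Return the score of rank $N+\lceil n'(p-\hat p)\rceil$, with the rank truncated to $[1,n']$.

Step 2 is a convex quadratic program. The whole rule uses only ranks and cluster membership.

> **Theorem 1.** Assume (A1)–(A3). Every rule satisfies
> $$\liminf_n\mathcal R_n(P,\varepsilon)\ge V^*(p)\quad\text{for all }\varepsilon>0.$$
> At every population and level, the split rule satisfies
> $$\lim_{\varepsilon\downarrow0}\limsup_n\mathcal R_n(P,\varepsilon)=V^*(p).$$

Appendix A.2 proves the upper bound. The lower bound uses the following form of the local asymptotic minimax theorem, derived in Appendix A.1.

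> **Lemma 1.** Let $P^\theta$, for $\theta$ near zero, be populations with $P^0=P$. Suppose each $P_s^\theta$ is differentiable in quadratic mean at zero with score function $\phi_s$. Put
> $$\mathcal I=\sum_s\frac{w_s}{m_s}\mathbb E\phi_s^2,\qquad\gamma=\frac{d}{d\theta}F_\theta(q_p)\Big|_{\theta=0}.$$
> If $\gamma\ne0$, every rule has $\liminf_n\mathcal R_n(P,\varepsilon)\ge\gamma^2/\mathcal I$. This remains true when the supremum is restricted to the path.

We first find a least favourable direction by projection. We then build a path in that direction along which all marginals remain equal.

**Proof of the lower bound.** Assume $V^*(p)>0$, since otherwise there is nothing to prove. Give $\prod_sL^2(P_s)$ the inner product $\langle\phi,\psi\rangle=\sum_s(w_s/m_s)\mathbb E[\phi_s\psi_s]$. For any tuple $u$, set

$$(\Lambda u)_s=\frac1{w_s}\sum_r\Big(u_s(S_r)-\int u_s\,dF\Big).$$

Then $\|\Lambda u\|^2=V(u)$. Let $\phi$ be the point of least norm in the closure of the affine set $\{\Lambda u:u\text{ a split}\}$. Each $\phi_s$ is symmetric and has mean zero. With $h_s(x)=\mathbb E[\phi_s\mid S_1=x]$,

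$$\langle\phi,\Lambda u\rangle=\sum_s\int h_su_s\,dF.$$

Minimality makes this zero whenever $\sum_su_s=0$. Hence all the $h_s$ equal one function $h$. For a split, the left side is $\|\phi\|^2$, so

$$V^*(p)=\|\phi\|^2=\int hI\,dF.$$

Let $\mu_s$ be the one-score marginal of the measure $(1+\theta\phi_s)_-\,dP_s$. Its mass is at most $\theta^2\mathbb E[\phi_s^2\mathbb 1\{|\theta\phi_s|>1\}]=o(\theta^2)$. The measure $(1+\theta\phi_s)_+\,dP_s$ has marginal $(1+\theta h)\,dF+\mu_s$.

Add to that measure the image of $\sum_{s'\ne s}\mu_{s'}$ under $x\mapsto(x,\dots,x)$. Every class now has marginal $(1+\theta h)\,dF+\sum_s\mu_s$. This has no atoms and has mass $1+o(\theta^2)$. Normalizing gives a population $P^\theta$.

Dominated convergence gives $\sqrt{(1+\theta\phi_s)_+}=1+\theta\phi_s/2+o(\theta)$ in $L^2(P_s)$. The added mass and the normalization change the root density by $o(\theta)$ in $L^2$. So the path has score functions $\phi_s$, and Lemma 1 applies with $\gamma=\mathcal I=V^*(p)$. $\square$

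### 2.3 Interpretation and scope

With one cluster size, there is only one split. Then $V^*(p)=p(1-p)D_1$, so no rule improves on Noonan's Theorem 1.

With several sizes, pooling corresponds to $u_s=w_sI$. A weighted quantile corresponds to $u_s=\alpha_sI$ with $\sum_s\alpha_s=1$. If all $D_s>0$, the best weights are $\alpha_s\propto w_s/D_s$. To first order, they give

$$n^*\ge\sum_s\frac{n_s}{D_s}.\tag{2}$$

Thus weighting adds the effective sizes of the classes. The remaining results describe the gap in (2).

## 3. Indicator correlation can miss almost all of the information

### 3.1 Pairs and triples

We begin with an explicit example at the median. List the members of each cluster in random order.

- A triple is $(x,x+\frac13,x+\frac23)$, with $x$ uniform on $(0,\frac13)$.
- With probability $\frac23$, a pair is $(y,1-y)$, with $y$ uniform on $(0,\frac13)$. Otherwise it is two copies of a uniform draw from $(\frac13,\frac23)$.

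Both marginals are uniform. In both classes, two given members are at most $t$ with probability $\max(0,t-\frac13,2t-1)$. The indicator correlations therefore agree at every level. At the median, the design effects are $2/3$ for pairs and $1/3$ for triples. By Theorem 1, neither class alone permits an error of order below $1/n$.

Now put $g=\frac12(\mathbb 1_{[0,1/6]}-\mathbb 1_{[5/6,1]})$. Almost surely, $g$ sums to zero over a pair, and $I-g$ sums to $3/2$ over a triple. This split shows that $V^*(1/2)=0$.

Ranks alone give error of order $n^{-2}$ here. Call a triple *overtaken* if some pair has both a larger minimum and a larger maximum. This happens exactly when $x<\frac16-|y-\frac16|$ for some sampled $y$. Return the largest middle score of an overtaken triple, or any score if there is none.

Let $0<z\le\frac1{12}$. The error is at most $2z$ if some $y$ is within $z$ of $\frac16$ and some $x$ lies in $(\frac16-2z,\frac16-z)$. Hence

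$$\mathbb P\{|C-\tfrac12|>2z\}\le(1-4z)^{b_{\rm pairs}}+(1-3z)^{b_{\rm triples}},$$

and $\mathbb E(C-\frac12)^2=O(n^{-2})$. No rule that returns an observed score has a smaller order of error. A union bound gives $\mathbb P\{|C-p|\le z\}\le2nz$ for any such rule, so $\mathbb E(C-p)^2\ge1/(12n^2)$.

### 3.2 A counterexample with the counts of an independent sample

That example uses one special level and a negative indicator correlation. Neither is needed.

> **Theorem 2.** Suppose classes 1 and 2 have sizes at least two. Let $P$ be any population in which $P_1$ and $P_2$ have strictly positive copula densities. Every weak neighbourhood of $P$ contains a population $Q$, with the same marginal, such that:
>
> **(i)** For every class and every $t$, the number of scores at most $t$ in a cluster has the same law under $Q$ as under $P$.
>
> **(ii)** Under $Q$, $V^*(p)=0$ for every $p\in(0,1)$.
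>
> Only classes 1 and 2 are changed, and their scores have no ties.

Take $P$ to be independent sampling. Under $Q$, the pooled count at $t$ is then $\mathrm{Binomial}(n,F(t))$. Every order statistic has the exact Beta coverage law. Noonan's assumptions hold, and $n_{\rm eff}=n$ at every level. Yet the split rule, which is not told $Q$, has

$$n\,\mathbb E_Q(C-p)^2\to0\quad\text{for every }p.$$

We can equally start from a Gaussian copula and keep its whole design-effect curve.

The proof moves each score slightly, so that its fine position carries a label $g$. Labels sum to zero in class 2. In class 1, they sum approximately to the centered count below the cutoff. The difficulty is to do this without changing the law of any within-cluster order statistic. Baire's theorem then removes the approximation and handles all levels together.

**Proof.** Work on the uniform scale, and take $u_s=0$ for $s>2$. Describe a cluster by its sorted vector $Y=(Y_1,\dots,Y_{m_s})$. A random permutation recovers the exchangeable law. The count at $t$ is at least $r$ exactly when $Y_r\le t$. So (i) asks that each $Y_r$ keep its law.

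*Step 1: reduction to an approximation.* Let $\mathcal X_0$ be the set of pairs $(Q_1,Q_2)$ of laws of strictly increasing vectors whose coordinates have the same laws as under $P$. This set is convex and contains $(P_1,P_2)$. Its weak closure $\mathcal X$ is compact and metrizable, and every member satisfies (i).

For continuous $u$, the quantity $v_s(u)$ is continuous on $\mathcal X$. By (1) and approximation, the same holds for every $u\in L^2[0,1]$. Therefore

$$\mathcal O(p,\beta)=\{Q\in\mathcal X:V^*(p)<\beta\}$$

is open. Steps 2–4 show that it is dense for rational $p$ and every $\beta>0$. The set where ties have probability less than $\beta$ is also open, and it contains $\mathcal X_0$.

Baire's theorem then gives a dense $G_\delta$ set of laws with no ties and with $V^*(p)=0$ at all rational $p$. Changing only $u_1$ and applying (1) gives

$$\big|\sqrt{V^*(p)}-\sqrt{V^*(p')}\big|\le\sqrt{m_1|p-p'|/w_1}.$$

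This extends the conclusion to all levels.

To prove density, it suffices to approximate $Q\in\mathcal X_0$ with $Q_1\ge\delta P_1$ for some $\delta>0$. Such laws are dense by convexity. Fix one, and fix a rational $p$.

*Step 2: dividing the count between two members.* In class 1, put $\xi=\sum_rI(Y_r)-m_1p$. For $r=1,2$, let

$$\mathcal A_r=\{a\in L^2(Q_1):\mathbb E[a\mid Y_r]=0\}.$$

A variable orthogonal to both spaces equals $h_1(Y_1)=h_2(Y_2)$ almost surely under $Q_1$, and hence under $P_1$. Under $P_1$, the pair $(Y_1,Y_2)$ has positive density on $\{y_1<y_2\}$. Applying Fubini's theorem on each rectangle $(0,t)\times(t,1)$ shows that the variable is constant.

Since $\xi$ has mean zero, it lies in the closure of $\mathcal A_1+\mathcal A_2$. Truncating and recentering shows that bounded elements are dense in each $\mathcal A_r$. Given $\eta>0$, we can thus choose $a_r\in\mathcal A_r$ and $A<\infty$ with

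$$|a_r|\le A,\qquad\|\xi-a_1-a_2\|_2\le\eta.$$

Set $a_r=0$ for $r>2$, and for every $r$ in class 2.

Divide $(0,1]$ into $K$ equal cells, with $Kp$ an integer. Let $\mathcal E$ be the event that a cluster's members occupy distinct cells. Because $Q$ has no ties, $\kappa=\max_{s\le2}Q_s(\mathcal E^c)\to0$ as $K\to\infty$.

On $\mathcal E$, put $a_r'=a_r-\mathbb E[a_r\mid Y_r,\mathcal E]$. Then $|a_r'|\le2A$. Since $\mathbb E[a_r\mid Y_r]=0$,

$$\mathbb E[\mathbb 1_{\mathcal E}(a_r-a_r')^2]\le A\,\mathbb E\big|\mathbb E[a_r\mathbb 1_{\mathcal E}\mid Y_r]\big|=A\,\mathbb E\big|\mathbb E[a_r\mathbb 1_{\mathcal E^c}\mid Y_r]\big|\le A^2\kappa.\tag{3}$$

*Step 3: making each label uniform.* Fix $L>4A$. Choose unit vectors $e_1,\dots,e_{m_s}$ in $\mathbb R^3$ that sum to zero, which is possible because $m_s\ge2$. Let $\Theta$ be uniform on the unit sphere and independent of $Y$. The variables $\nu_r=L\langle\Theta,e_r\rangle$ sum to zero. Each is uniform on $[-L,L]$, by Archimedes' theorem on the sphere.

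Let $\operatorname{clip}$ denote truncation to $[-L,L]$. On $\mathcal E$, define

$$\zeta_r=\nu_r+a_r',\qquad\Psi_r(z)=\mathbb E[\operatorname{clip}(z-a_r')\mid Y_r,\mathcal E],\qquad\lambda_r=\Psi_r(\zeta_r).$$

The continuous function $(\Psi_r+L)/(2L)$ is the conditional CDF of $\zeta_r$. So, given $Y_r$ and $\mathcal E$, the label $\lambda_r$ is exactly uniform on $[-L,L]$.

Because $a_r'$ is conditionally centered, $\Psi_r(z)=z$ for $|z|\le L-2A$. Also $|\Psi_r(z)-z|\le4A$ for $|z|\le L+2A$. Hence $|\lambda_r-\zeta_r|\le4A\,\mathbb 1\{|\nu_r|>L-4A\}$, and

$$\mathbb E[\mathbb 1_{\mathcal E}(\lambda_r-\zeta_r)^2]\le64A^3/L.\tag{4}$$

When $a_r$ is identically zero, $\lambda_r=\nu_r$.

*Step 4: storing the labels in the scores.* Consider the conditional laws of $Y_r$ given $\mathcal E$ and its cell, over both classes and all ranks and cells. These are finitely many measures without atoms. By Lyapunov's convexity theorem, any measurable set can be divided into two parts that halve all these measures at once.

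Repeated halving gives binary digits that are independent and fair under each measure. So there is one measurable $g:[0,1]\to[-L,L]$ that is uniformly distributed under each of them.

On $\mathcal E$, draw $Y_r'$ from the conditional law of $Y_r$ given $\mathcal E$, the cell it occupies, and $g(Y_r)=\lambda_r$. Off $\mathcal E$, put $Y'=Y$.

Given $\mathcal E$, the pairs $(\text{cell of }Y_r,\lambda_r)$ and $(\text{cell of }Y_r,g(Y_r))$ have the same law. Hence $Y_r'$ has the law of $Y_r$, and $g(Y_r')=\lambda_r$ almost surely on $\mathcal E$. No score leaves its cell, so the strict order and the count $\xi$ are unchanged. The new pair of laws $Q'$ lies in $\mathcal X_0$, and $Q'\to Q$ weakly as $K\to\infty$.

Use the split $u_1=I-g$, $u_2=g$. In class 2, the labels sum to zero on $\mathcal E$, so

$$\Big\|\sum_ru_2(Y_r')\Big\|_2\le m_2L\sqrt\kappa.$$

In class 1, $\sum_r\zeta_r=a_1'+a_2'$ on $\mathcal E$. Thus (3) and (4) give

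$$\Big\|\sum_ru_1(Y_r')-m_1p\Big\|_2\le\eta+2A\sqrt\kappa+16\sqrt{A^3/L}+m_1(L+1)\sqrt\kappa.$$

Choose $\eta$ small, then $L$ large, then $K$ large. Both bounds become arbitrarily small, so $\mathcal O(p,\beta)$ is dense. $\square$

Intermediate values also occur. Mix $Q$ with independent sampling $P$, class by class. Then $V^*(p)$ is an infimum of affine functions of the mixing weight. It is concave and upper semicontinuous on $[0,1]$, and hence continuous. At $P$ it equals $p(1-p)$. So binomial counts are compatible with every value of $n^*$ in $[n,\infty]$.

## 4. Random effects and the mean cluster size

### 4.1 Two sharp lower bounds

Section 3 relies on labels that cancel within clusters. A random-effects model prevents such cancellation. In that model, a cluster of class $s$ draws a distribution $G$ from a law $\Pi_s$. Its members are then independent draws from $G$.

Write $\vartheta=\int I\,dG$. The indicator correlation is $\operatorname{Var}(\vartheta)/[p(1-p)]$.

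> **Theorem 3.** Suppose every class follows a random-effects model, with $\operatorname{Var}\vartheta=\rho\,p(1-p)$.
>
> **(a)** If all classes share one law $\Pi$, then
> $$V^*(p)\ge p(1-p)[1+(\bar m-1)\rho].$$
> This bounds the local risk even when the supremum covers only populations with a shared random-effects law. For every size profile, every $p$ and every $\rho\in[0,1]$, some $\Pi$ gives equality.
>
> **(b)** If the laws $\Pi_s$ may differ, then
> $$V^*(p)\ge\frac{p(1-p)}{1-\rho+\rho/\bar m}.$$
> Some population gives equality whenever all $m_s\ge2$, $w_s\propto m_s/(m_s-1)$, and $J\rho$ is an integer.

In terms of $n^*$, these are the harmonic and arithmetic means in Section 1.2. The equality cases in (b) include every rational $\rho\in[0,1]$.

**Proof.** In a given class, put $B(u)=\operatorname{Var}\int u\,dG$ and $W(u)=\mathbb E\operatorname{Var}_G(u)$. Then

$$\operatorname{Var}_F(u)=W(u)+B(u),\qquad v_s(u)=W(u)+m_sB(u).$$

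In every class, $B(I)=\rho p(1-p)$ and $W(I)=(1-\rho)p(1-p)$. Write $V_0=W(I)+\bar mB(I)$ for the bound in (a).

*The bound in (a).* Reweight $\Pi$ by $1+\theta\bar m(\vartheta-p)$. Then replace each $G$ by $[1+\theta(I-\vartheta)]\,dG$. For small $\theta$, this is again a shared random-effects law with a continuous marginal.

A cluster's likelihood ratio is a polynomial in $\theta$ with bounded coefficients. The path is therefore differentiable in quadratic mean, with

$$\phi_s=\mathbb E\Big[\bar m(\vartheta-p)+\sum_r(I(S_r)-\vartheta)\,\Big|\,S_1,\dots,S_{m_s}\Big].$$

Jensen's inequality gives $\mathbb E\phi_s^2\le\bar m^2B(I)+m_sW(I)$, so $\mathcal I\le V_0$. Moreover,

$$F_\theta(q_p)=\mathbb E\big[\{1+\theta\bar m(\vartheta-p)\}\{\vartheta+\theta\vartheta(1-\vartheta)\}\big],$$

so $\gamma=V_0$. Lemma 1 bounds the restricted local risk below by $V_0$. The upper bound in Theorem 1 then gives $V^*(p)\ge V_0$.

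*Equality in (a).* Suppose one score reveals $\vartheta$, so that $\vartheta=\tau(S_1)$ almost surely for some function $\tau$. Take

$$u_s=w_s(I-\tau)+\frac{w_s\bar m}{m_s}\,\tau.$$

These functions sum to $I$. Also $v_s(u_s)/w_s=w_s[W(I)+\bar m^2B(I)/m_s]$, so $V(u)=V_0$.

For an example, divide $[0,1]$ into consecutive intervals of lengths $\rho p$, $1-\rho$ and $\rho(1-p)$. Choose one with probability equal to its length, and let $G$ be uniform on it. Then $\vartheta$ is $1$, $p$ or $0$, respectively. It has the required variance, and any score reveals it.

*The bound in (b).* The Cauchy–Schwarz inequality, applied to the within and between covariances, gives

$$\operatorname{Cov}_F(u_s,I)^2\le v_s(u_s)\,[W(I)+B(I)/m_s].$$

For a split, these covariances sum to $p(1-p)$. A second application gives

$$[p(1-p)]^2\le V(u)\sum_sw_s[W(I)+B(I)/m_s]=V(u)\,p(1-p)(1-\rho+\rho/\bar m).$$

*Equality in (b).* Partition $[0,1]$ into sets $\Omega_1,\dots,\Omega_J$ of measure $1/J$, each with a fraction $p$ of its mass below $p$. A cluster of class $s$ chooses $z\in\{1,\dots,J\}$ uniformly. If $(z-s)\bmod J<J\rho$, all its members equal one uniform draw from $\Omega_z$. Otherwise they are independent uniform draws from $\Omega_z$. This is a random-effects model with indicator correlation $\rho$ at level $p$.

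Put $c_{sz}=w_s/m_s$ in the first case and $c_{sz}=w_s$ in the second. Our choice of shares gives $w_s(1-1/m_s)=(1-1/\bar m)/J$. Hence, for every $z$,

$$\sum_sc_{sz}=c:=1-\rho+\rho/\bar m.$$

Set $u_s=(c_{sz}/c)(I-p)+p/J$ on $\Omega_z$. This is a split, and

$$V(u)=\frac1J\sum_{s,z}\Big(\frac{c_{sz}}c\Big)^2\frac{p(1-p)}{c_{sz}}=\frac{p(1-p)}c.\qquad\square$$

Noonan's zero-correlation example is the pair $(U,U)$ or $(U,1-U)$, each with probability one half. It consists of two draws from $G=\frac12(\delta_U+\delta_{1-U})$. One score reveals this $G$. So this random-effects law attains (a) at every level and for every size profile.

The gain over weighting in (a) can approach $1/\rho$. Take $\rho>0$, and let a fraction $\epsilon$ of the clusters have size $M$, with the rest singletons. Let $\epsilon\to0$ and $\epsilon M\to\infty$. The right side of (2), divided by $b$, tends to one. In the equality case, $n^*/b$ tends to $1/\rho$.

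### 4.2 Level dependence shows that weighting is not enough

Noonan emphasizes that the indicator correlation can change with the level. With unequal sizes, any such change shows that weighted quantiles lose information.

> **Proposition 1.** Suppose $J\ge2$ and all classes share one random-effects law. Let $S_1,S_2$ be two draws from the same $G$. Equality holds in (2) exactly when $\mathbb P(S_2\le q_p\mid S_1)$ depends on $S_1$ only through $I(S_1)$. If equality holds at two levels, their indicator correlations are equal.

**Proof.** Let $Tu(x)=\mathbb E[u(S_2)\mid S_1=x]$. This operator is self-adjoint on $L^2(F)$, and $v_s(u)=\langle u,u+(m_s-1)Tu\rangle$ for centered $u$. Put $f_p=I-p$, and write $Tf_p=\rho f_p+d$ with $d\perp f_p$.

A split minimizes the convex function $V$ exactly when its gradients in the $J$ coordinates agree. At the best weighted split, these gradients are a common positive multiple of

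$$f_p+\frac{m_s-1}{1+(m_s-1)\rho}\,d.$$

The coefficient of $d$ is strictly increasing in $m_s$. So equality in (2) means $d=0$, which is the stated condition.

If it holds at $p<p'$, self-adjointness gives $[\rho(p)-\rho(p')]\langle f_p,f_{p'}\rangle=0$. The inner product is $p(1-p')>0$. $\square$

For a Gaussian copula with correlation in $(0,1)$, the conditional probability is strictly decreasing in $F(S_1)$. The split rule therefore improves on the best weighted quantile at every level.

## 5. Using the result

Noonan's most uneven simulated design has 20, 12, 8, 6 and 4 clusters of sizes 1, 2, 4, 8 and 16 (his Appendix E.3). It has $n=188$, $b=50$ and $\rho=0.5$. Evaluating the first-order formulas gives:

| Cutoff and model | Effective size |
|---|---|
| Pooled quantile | 39.4 |
| Best weighted quantile | 67.0 |
| Best rule, one random-effects law | at most 79.0, attained |
| Best rule, one random-effects law per size | at most 119 |
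| Best rule, same count laws as his Gaussian model | can be infinite |

If one random-effects law is credible, weighting obtains most of the possible gain in this design. The comparison between the second and third rows needs only the sizes and $\rho$. Without such an assumption, the design effect describes the pooled quantile but does not limit what the data contain.

## 6. Relation to existing methods

### 6.1 Weighted quantiles for clustered data

Noonan (2026) supplies the coverage formulation and the pooled variance. Olsson and Rootzén (1996) choose cluster weights to minimize the variance of a weighted empirical CDF, and then invert it. Their estimator corresponds to the right side of (2). Assaad and Choudhary (2013) treat weighted L-statistics and tolerance intervals for repeated measurements. Our bounds cover arbitrary rules, and Proposition 1 identifies when weights suffice.

### 6.2 Estimation under marginal constraints

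Bickel, Ritov and Wellner (1991) study efficient estimation when marginals are known. Peng and Schick (2005) treat equal but unknown marginals, using a fitted least-squares correction. Theorem 1 adapts their projection and correction ideas to classes of clusters. Its path needs no nondegeneracy condition on the joint laws, which matters for Section 3.

The infimum defining $V^*$ is a parallel sum of quadratic forms, and (2) is a classical inequality for such sums (Anderson and Duffin, 1969). The split attaining Theorem 3(a) is a regression adjustment for a cluster-level covariate. The contributions here are the sharp extremes in Theorems 2 and 3.

### 6.3 Generic dependence

Functional dependence can approximate independence in distribution (Kimeldorf and Sampson, 1978). It is also typical in the sense of Baire category (Kim, 1968; Dietrich and Trutschnig, 2024). Theorem 2 borrows the general strategy of rearranging small cells and applying Baire's theorem. Uniform variables with a constant sum are also classical (Gaffke and Rüschendorf, 1981). The new part of the construction preserves every within-cluster order-statistic law while making the information in two classes complementary.

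## 7. Scope and further questions

Theorem 2 is an existence result about irregular populations. It does not suggest that real classrooms behave this way, and it gives no rate for the $o(1/n)$ error. Section 3.1 reaches $n^{-2}$ at one level, with a rule built for that example. We do not know the best rate that a general-purpose rule can reach at all levels together.

The lower bounds in Theorems 1 and 3(b) allow nearby populations whose classes have different indicator correlations. Theorem 3(a) stays entirely within Noonan's assumptions. So do the populations of Theorem 2 whenever the starting population does. The equality example for Theorem 3(b) matches correlations at the target level only. For other size profiles, we have not determined the sharp version of that bound.

Finally, all three theorems hold sizes fixed as the number of clusters grows. We have not studied the split rule in small samples.

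## Appendix A: Technical details

### A.1 Proof of Lemma 1

Put $\theta=t/\sqrt n$. Differentiability in quadratic mean gives local asymptotic normality in each class (van der Vaart, 1998, Theorem 7.2). By independence, the full experiment is locally asymptotically normal with information $\mathcal I$.

We use the following case of the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). For any statistics $T_n$ and the loss $\ell(x)=\min(x^2,K)$,

$$\sup_{\mathcal T}\liminf_n\max_{t\in\mathcal T}\mathbb E_{t/\sqrt n}\,\ell(T_n-\gamma t)\ge\mathbb E\,\ell(\gamma\mathcal I^{-1/2}Z).$$

Here $\mathcal T$ ranges over finite subsets of $\mathbb R$, and $Z$ is standard normal. Take $T_n=\sqrt n\,[p-F(\hat q)]$, where $F$ is the marginal at $\theta=0$.

The path is also differentiable in total variation. Uniformly in $x$,

$$F_\theta(x)=F(x)+\theta H(x)+o(\theta),\qquad H(x)=\mathbb E[\phi_1\mathbb 1\{S_1\le x\}].$$

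Thus $\sqrt n(C-p)=-T_n+tH(\hat q)+o(1)$. The Cauchy–Schwarz inequality gives $|H(x)-\gamma|\le\|\phi_1\|_2|F(x)-p|^{1/2}$.

If $|T_n|\le n^{1/4}$, then $H(\hat q)=\gamma+o(1)$. Otherwise both $\ell(\sqrt n(C-p))$ and $\ell(T_n-\gamma t)$ equal $K$ for large $n$. So for fixed $t$, these two losses differ by $o(1)$, uniformly over samples. Each $P^{t/\sqrt n}$ eventually lies within $\varepsilon$ of $P$. Letting $K\to\infty$ completes the proof. $\square$

### A.2 The upper bound in Theorem 1

Let the data come from a population $Q$. All order terms below are uniform in $Q$. Put $\tilde p=F_Q(\tilde q)$. Given the pilot,

$$\mathbb E\hat p=\tilde p,\qquad n\operatorname{Var}\hat p=(1+o(1))V_Q(\hat u).\tag{5}$$

*Inverting the count.* On the uniform scale, let $\Delta(t)$ be the empirical CDF of the remaining rows minus $t$. Apply Hoeffding's inequality to independent clusters. With probability $1-O(n^{-3})$, each of

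$$|\tilde p-p|,\qquad|\hat p-\tilde p|,\qquad\sup_t|\Delta(t)|$$

is at most $n^{-1/3}$. The first bound uses the pilot counts at $p\pm n^{-1/3}$. The second uses $|\hat u_s|\le\log n$. The third uses monotonicity and a grid of $n$ points.

On this event, the chosen rank needs no truncation for large $n$. Scores from different clusters almost surely differ. So the count at the returned score exceeds its rank by less than $\max_sm_s$. The definition of the rank gives

$$C-p=(\tilde p-\hat p)+\Delta(\tilde p)-\Delta(C)+O(1/n).\tag{6}$$

In particular, both $C$ and $\tilde p$ lie within $4n^{-1/3}$ of $p$.

Cover that window by a grid of spacing $n^{-5/9}$. It has $O(n^{2/9})$ points, and (1) gives $\operatorname{Var}[\Delta(t)-\Delta(p)]=O(n^{-4/3})$ at each. Sum these variances and use monotonicity between grid points. This yields

$$\mathbb E\sup_{|t-p|\le4n^{-1/3}}|\Delta(t)-\Delta(p)|^2=O(n^{-10/9}).$$

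Together with (5), (6) and $|C-p|\le1$, this proves

$$\sqrt{n\,\mathbb E(C-p)^2}\le(1+o(1))\sqrt{\mathbb E V_Q(\hat u)}+o(1).\tag{7}$$

*Learning the split.* Let $X(t)$ be a cluster's count at $t$. For $u=\sum_ic_i\mathbb 1\{\cdot\le t_i\}$,

$$v_s(u)=\frac1{m_s}\sum_{i,j}c_ic_j\operatorname{Cov}(X(t_i),X(t_j)).$$

On the uniform scale, $\mathbb EX(t)$ and $\mathbb E[X(t)X(t')]$ are monotone and Lipschitz. Their empirical versions are monotone. With $k=\lceil n^{3/4}\rceil$, use a grid of $\lceil k^{1/4}\rceil$ points in each coordinate and sum variances as above. The pilot estimates these moments with expected uniform error $O(k^{-1/4})$.

Hence the empirical version of $V$ has expected error $O(k^{-1/4}\log^2n)=o(1)$, uniformly over step functions with $\sum_i|c_{si}|\le\log n$.

Restricting jumps to pilot scores loses nothing in the empirical problem. Move each jump down to the nearest pilot score, or delete it if there is none. This preserves the pilot values, the coefficient bound and the split constraint.

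Now fix $P$ and $\eta>0$. Step functions are dense in $L^2(F)$. By (1), there is a split $u$ of $I$ into step functions of the above form with $V_P(u)\le V^*(p)+\eta$. Add $\mathbb 1\{\cdot\le\tilde q\}-I$ to $u_1$, and call the result $\tilde u$. For large $n$, it satisfies the coefficient bound.

If $Q$ is within $\varepsilon$ of $P$, the added term is nonzero on a set of $F_Q$-measure at most $|\tilde p-p|+\varepsilon$. All the functions are bounded, so

$$V_Q(\tilde u)\le V^*(p)+\eta+c_u(\varepsilon+|\tilde p-p|),$$

where $c_u$ depends only on $u$ and the design. Empirical optimality now gives $\mathbb EV_Q(\hat u)\le V^*(p)+\eta+c_u\varepsilon+o(1)$. Insert this in (7). Let $n\to\infty$, then $\varepsilon\to0$, then $\eta\to0$. $\square$
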